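# ALMOST EVERYWHERE WELL-POSEDNESS OF TIME-OPTIMAL CONTROL PROBLEMS WITHOUT CONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time function $T$ of a Lipschitz differential inclusion with compact convex values in $\mathbb R^d$, without assuming local controllability. Suppose that smooth selections of the dynamics satisfy the Lie algebra rank condition with step $r$. Then, for every closed target, $T$ is continuous outside a set of dimension at most $d-1/r$. Moreover, the oscillation of each truncation of $T$ on balls of radius $h$ is $O(h^{1/r})$, locally in $L^1$ and at almost every point. The $L^1$ exponent is optimal. For nontrivial analytic systems, the rank condition is also necessary for almost everywhere continuity with all targets. An $L^1$ estimate holds without it when the target is thick. Under either hypothesis we obtain almost everywhere uniqueness for the HJB equation, provided that the target is the closure of its interior. We also obtain finite-horizon $L^1$ error estimates, in every dimension, for the vanishing viscosity and semi-Lagrangian approximations, with a slightly enlarged target if the given one is not thick.

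**Mathematics Subject Classification.** 34A60, 49L25, 49N60, 65M15, 93B05.

*Keywords and phrases.* Time-optimal control, differential inclusions, accessibility, discontinuous viscosity solutions, error estimates.

## 1. Introduction

In many applications the initial state of a control system is known only through its distribution, because it is measured with noise or because a whole population of agents has to be moved. Performance is then measured by an average. Cavagnari, Marigonda and Piccoli [16] formulated a time-optimal problem of this kind for agents that follow a differential inclusion

$$\dot\gamma(t)\in F(\gamma(t)),\qquad \gamma(0)=x\in\mathbb R^d, \tag{1.1}$$

and leave the system on reaching a closed target $S$. They identified its value at an initial distribution $\mu$ as

$$\tau(\mu)=\int_{\mathbb R^d}T(x)\,d\mu(x), \tag{1.2}$$

where $T$ is the classical minimum time function. This formula requires $T$ to be integrable, but not continuous. Their Lipschitz estimate for $\tau$, however, rests on Petrov's condition, and their Hamilton–Jacobi–Bellman (HJB) equation assumes that $\tau$ is continuous. This raises the question of how much of the classical theory survives on average when $T$ is discontinuous.

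Continuity of $T$ amounts to small-time local controllability around $S$ (see Chap. IV of [6]). For symmetric systems it follows from the Lie algebra rank condition: $T$ is locally Hölder continuous with exponent $1/r$ if the brackets of length at most $r$ span $\mathbb R^d$ [24]. With a drift, the rank condition gives only accessibility [22]. Controllability then depends on a delicate balance between brackets, see [26] and, for recent progress, [10]. It fails in models as basic as the Dubins car or a boat in a strong current.

When it fails, the HJB equation may have many discontinuous viscosity solutions. They lie between the solutions given by the minimum time to $S$ and the minimum time to the interior of $S$ [7]. Other notions of solution single out $T$ [27], but the general convergence theorems for vanishing viscosity and monotone schemes apply only where the two extremal solutions agree [5, 8, 9]. Error estimates for $T$, such as those in [1, 4], use controllability, while the level set method of [14] approximates an auxiliary continuous function. For discontinuous solutions, almost everywhere uniqueness was proved in [17] for Hamiltonians independent of $x$. Uniqueness and $L^1$ error estimates in dimension one are studied in [12, 13]. For fine properties of a continuous but non-Lipschitz $T$ we refer to [18].

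We show that, on average, accessibility gives the regularity that symmetric systems have pointwise. Let $F$ be Lipschitz with compact convex values. Suppose that, near a compact set $K$ of initial states, $F$ has smooth selections whose brackets of length at most $r$ span $\mathbb R^d$. Then, for every closed target and every horizon $b$,

$$\int_K \operatorname*{osc}_{B(x,h)}\min\{T,b\}\,dx\le C(1+b)\,h^{1/r}, \tag{1.3}$$

with $C$ independent of the target. No further condition is imposed near $S$. The oscillation is also $O(h^{1/r})$ at almost every point of $K$, and the discontinuities of $T$ in $K$ have Hausdorff dimension at most $d-1/r$. The exponent in (1.3) is optimal. For nontrivial analytic systems, the rank condition is equivalent to almost everywhere continuity of $T$ for all closed targets. Without the rank condition, an estimate like (1.3) holds with some positive exponent if the target is thick in the sense of Definition 2.1.

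These estimates have three main consequences.

- The truncated averaged time is Hölder continuous, in the Wasserstein distance, at every bounded density supported in $K$.
- If $S$ is the closure of its interior, and either the rank condition holds almost everywhere or $S$ is thick, then the HJB equation satisfies a comparison principle outside one null set.
- On finite horizons, the vanishing viscosity and semi-Lagrangian approximations converge in $L^1(K)$ at an algebraic rate. The target has to be slightly enlarged if it is not thick.

To our knowledge, these are the first such uniqueness and error results for discontinuous minimum time functions of general nonlinear systems in dimension $d\ge2$. We do not treat state constraints, differential games, or the infinite-dimensional equation of [16].

The idea behind (1.3) is the following. A system with drift cannot always steer a point $x$ quickly to a nearby point $y$. It can, however, steer $x$ to $\Phi(y)$, where $\Phi$ is a diffeomorphism close to the identity that does not depend on $x$ and $y$. After integration, $\Phi$ is removed by a change of variables.

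The construction of $\Phi$ in a free nilpotent group follows the first part of Sussmann's argument in [26], where symmetries are then used to cancel the displacement. One-sided bounds on derivatives produce measures, as for monotone functions and for sets with constant normal in Carnot groups [11]. The exponent $1/r$ goes back to Hörmander [19], and the left-hand side of (1.3) is the averaged modulus of continuity of [25]. For thick targets we use standard geometric arguments, related to the interior sphere and perimeter estimates of [2, 15].

Section 2 fixes the assumptions and recalls known facts. Section 3 contains the oscillation estimates, their consequences for the averaged problem, and their sharpness. Section 4 deals with the HJB equation and its approximation. The technical results are proved in Appendix A.

## 2. Preliminaries and notation

We write $B(x,h)$ for the open Euclidean ball, $|A|$ for the Lebesgue measure, and $e^{tX}$ for the flow of a vector field $X$. For $A\subseteq\mathbb R^d$ and $h>0$ we set

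$$A^h:=\{x:\operatorname{dist}(x,A)\le h\},\qquad A^{-h}:=\{x:B(x,h)\subseteq A\}.$$

We denote by $\partial_hA$ the set of points $x$ such that $B(x,h)$ meets both $A$ and its complement. For a bounded function $u$ we set

$$\operatorname{osc}(u;x,h):=\sup_{B(x,h)}u-\inf_{B(x,h)}u,$$

which is lower semicontinuous in $x$. A *target* is a nonempty set that is either closed or open. Constants $c,C>0$ may change from line to line.

**Definition 2.1** (Standing Assumptions). Throughout the paper $F(x)=f(x,U)$ is convex for every $x$, where $U$ is a compact metric space and $f:\mathbb R^d\times U\to\mathbb R^d$ is continuous and $L$-Lipschitz in $x$. Given a compact set $K$ and a target $S$, we use the following additional hypotheses.

- $(H_r)$ There are an open set $O\supseteq K$ and $C^\infty$ vector fields $X_1,\dots,X_p$ on $O$, with $X_i(x)\in F(x)$, whose iterated brackets of length at most $r$ span $\mathbb R^d$ at every point of $O$.
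- $(S_1)$ $S$ is *thick*: there are $\kappa\in(0,1]$ and $s_0>0$ such that, for all $x\in S$ and all scales $s\in(0,s_0]$, the set $S\cap B(x,s)$ contains an open ball of radius $\kappa s$.
- $(S_2)$ $S$ is closed and is a union of closed balls of a fixed radius $R>0$. Moreover, $D_xf$ exists and is Lipschitz in $x$, uniformly on $U$.

We say that the *rank condition* holds at $x$ if $(H_r)$ holds for $K=\{x\}$ and some $r$.

Every Lipschitz set-valued map with nonempty compact convex values has such a parametrization (Chap. 9 of [3]). The standing assumption is therefore equivalent to hypotheses $(F_0)$–$(F_2)$ of [16]. Notice that $(S_2)$ implies $(S_1)$.

For a measurable control $a:[0,+\infty)\to U$, let $\Gamma^a_t$ be the flow of $\dot\gamma=f(\gamma,a(t))$. Both $\Gamma^a_t$ and its inverse are $e^{Lt}$-Lipschitz, and the curves $t\mapsto\Gamma^a_t(x)$ are exactly the solutions of (1.1). We set

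$$T_S(x):=\inf\{t\ge0:\Gamma_t^a(x)\in S\text{ for some }a\}\in[0,+\infty],\qquad T^b_S:=\min\{T_S,b\},$$

and omit $S$ when it is clear. The function $T_S$ is lower semicontinuous if $S$ is closed, and upper semicontinuous if $S$ is open. It is continuous at $x$, as a map into $[0,+\infty]$, if and only if all the functions $T_S^b$ with $b\in\mathbb N$ are.

**Lemma 2.2** (Shadowing). *Let $t\le b$ and $h>0$. Let $Y$ be a bounded measurable curve such that*

$$Y(s)=x+\int_0^sf(Y,a)\,ds'+E(s),\qquad |E(s)|\le h\quad\text{on }[0,t],$$

*and $Y(t)\in S^h$. Then $\Gamma^a_t(y)\in S$ for some $y\in B(x,C_bh)$, where $C_b:=3e^{2Lb}$. In particular,*

$$S'\subseteq S^h\quad\Longrightarrow\quad T^b_{S'}(x)\ge\inf_{B(x,C_bh)}T^b_S. \tag{2.1}$$

*Proof.* Gronwall's inequality gives $|\Gamma^a_t(x)-Y(t)|\le he^{Lb}$. Hence some $z\in S$ satisfies $|z-\Gamma^a_t(x)|<3he^{Lb}$. Take $y=(\Gamma_t^a)^{-1}(z)$. The case $E=0$ gives (2.1). □

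Under $(H_r)$, let $\varrho(x,y)$ be the infimum of $\sum_i\|\omega_i\|_{L^1}$ over the curves $\dot\gamma=\sum_i\omega_i(t)X_i(\gamma)$ that join $x$ to $y$ in $O$. The coefficients $\omega_i$ may have either sign, so these curves need not be admissible. We write $B_\varrho(x,\delta)$ for the open balls of $\varrho$.

**Proposition 2.3** ([24], see also [20]). *Assume $(H_r)$. For every compact $K_1\subset O$ there are $c,C>0$ such that, for $x\in K_1$ and $\delta$ small enough,*

$$B(x,c\delta^r)\subseteq B_\varrho(x,\delta)\subseteq B(x,C\delta),\qquad |B_\varrho(x,2\delta)|\le C|B_\varrho(x,\delta)|.$$

*Suppose also that, near a point $\bar x$, the span of the brackets of length at most $j$ has constant dimension for every $j$, and that it first equals $\mathbb R^d$ for $j=r$. Then there is a bracket $Y$ such that $\varrho(x,e^{sY}x)\ge cs^{1/r}$ for $x$ near $\bar x$ and small $s>0$.*

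**Proposition 2.4** (Krener [22]). *Let $Y_1,\dots,Y_p$ be smooth vector fields on an $N$-dimensional manifold, whose Lie algebra has rank $N$ at $q$. Then there are indices $i_1,\dots,i_N$ such that*

$$t\mapsto e^{t_NY_{i_N}}\circ\dots\circ e^{t_1Y_{i_1}}(q)$$

*is a local diffeomorphism at some $\bar t\in(0,+\infty)^N$.*

## 3. A time-optimal control problem without controllability

Under $(H_r)$, the only property of $T$ that we need is one half of the dynamic programming principle.

**Definition 3.1.** Assume $(H_r)$. A Borel function $u:\mathbb R^d\to[0,b]$ is *$X$-monotone* if

$$u(x)\le u(e^{tX_i}x)+t \tag{3.1}$$

for every $i$, every $x\in O$ and every $t\ge0$ for which the flow is defined in $O$.

For every target $S$, the function $T_S^b$ is $X$-monotone. The next result replaces local controllability. It is proved in Appendix A.

**Proposition 3.2** (Controllability up to a common displacement). *Assume $(H_r)$ and let $K_1\subset O$ be compact. There are indices $i_1,\dots,i_N$ and positive numbers $\bar t_1,\dots,\bar t_N,c_0,\delta_0$ with the following property. Set*

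$$\Phi^\pm_\delta:=e^{\pm\delta\bar t_NX_{i_N}}\circ\dots\circ e^{\pm\delta\bar t_1X_{i_1}}.$$

*Let $x\in K_1$, $0<\delta\le\delta_0$ and $\varrho(x,y)<c_0\delta$. Then, for each choice of the sign, there are $t_j\in(0,2\bar t_j)$ such that*

$$\Phi_\delta^\pm(y)=e^{\pm\delta t_NX_{i_N}}\circ\dots\circ e^{\pm\delta t_1X_{i_1}}(x).$$

Put $\ell:=2\sum_j\bar t_j$. The proposition says that $\Phi^-_\delta(y)$ can be steered to $x$, and $x$ can be steered to $\Phi_\delta^+(y)$, each in time at most $\ell\delta$.

**Theorem 3.3** (Averaged regularity). *Assume $(H_r)$. There is a constant $C$, depending only on $K$ and on the fields $X_i$, such that the following hold for every $b>0$ and every $X$-monotone $u:\mathbb R^d\to[0,b]$. In particular they hold for $u=T^b_S$, whatever the target $S$.*

1. *For all $h>0$,*
$$\int_K\operatorname{osc}(u;x,h)\,dx\le C(1+b)\,h^{1/r}.$$
2. *The function $G(x):=\sup_{h>0}h^{-1/r}\operatorname{osc}(u;x,h)$ satisfies*
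$$|\{x\in K:G(x)>\lambda\}|\le C(1+b)/\lambda\qquad\text{for all }\lambda>0.$$
3. *The points of $K$ at which $u$ is discontinuous form a set of Hausdorff dimension at most $d-1/r$.*

*Proof.* Choose an open set $O_0$ and a compact set $K_1$ with

$$K\subset O_0\subset\overline{O_0}\subset\operatorname{int}K_1\subset K_1\subset O.$$

We take $\delta$ small, independently of $u$, so that all the points and arcs below lie in $K_1$. For $y\in O_0$ define

$$D_\delta(y):=u(\Phi^+_\delta(y))-u(\Phi_\delta^-(y))+2\ell\delta.$$

**Claim 1.** The oscillation of $u$ on $B_\varrho(y,c_0\delta)$ is at most $D_\delta(y)$.

*Proof of Claim 1.* By Proposition 3.2 and (3.1), every $x$ in this ball satisfies

$$u(\Phi^-_\delta(y))-\ell\delta\le u(x)\le u(\Phi^+_\delta(y))+\ell\delta.\qquad\diamond$$

**Claim 2.** There is a positive measure $\nu$ on $K_1$, of mass at most $C(1+b)$, such that for every open $A\subseteq O_0$

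$$\int_AD_\delta(y)\,dy\le2\ell\delta|A|+4\ell\delta\,\nu(A_{2\ell\delta}),\qquad\text{where }A_s:=\bigcup_{y\in A}B_\varrho(y,s). \tag{3.2}$$

*Proof of Claim 2.* Consider the distributions on $O$ given by

$$\langle\nu_i,\phi\rangle:=\int\phi\,dx-\int u\operatorname{div}(\phi X_i)\,dx .$$

Let $0\le\phi\in C_c^\infty(O)$, and let $\phi_s$ be the density of the push-forward of $\phi\,dx$ by $e^{sX_i}$. Since $\partial_s\phi_s=-\operatorname{div}(\phi_sX_i)$, for small $t>0$ we have

$$\int\phi\,\big(u\circ e^{tX_i}-u+t\big)\,dx=\int_0^t\langle\nu_i,\phi_s\rangle\,ds. \tag{3.3}$$

The left-hand side is nonnegative by (3.1). Dividing by $t$ and letting $t\to0$ shows that $\nu_i$ is a positive distribution, hence a Radon measure. Testing with a fixed cutoff equal to $1$ on $K_1$ gives $\nu_i(K_1)\le C(1+b)$. Let $\nu$ be the restriction of $\sum_i\nu_i$ to $K_1$.

Set

$$g_j:=u\circ e^{\delta\bar t_jX_{i_j}}-u+\delta\bar t_j\ge0.$$

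In (3.3), with $i=i_j$ and $t=\delta\bar t_j$, let $\phi$ increase to the characteristic function of $A_{\ell\delta}$. For small $\delta$ the densities $\phi_s$ are at most $2$ and vanish outside $A_{2\ell\delta}$. Therefore

$$\int_{A_{\ell\delta}}g_j\,dx\le2\delta\bar t_j\,\nu(A_{2\ell\delta}).$$

Let $y^\pm_j$ be the image of $y$ under the first $j$ flows in $\Phi_\delta^\pm$. Telescoping gives

$$D_\delta(y)\le2\ell\delta+\sum_{j=1}^N\big(g_j(y^+_{j-1})+g_j(y_j^-)\big).$$

Each map $y\mapsto y_j^\pm$ is a diffeomorphism with Jacobian at least $1/2$, and it sends $A$ into $A_{\ell\delta}$. Integrating over $A$ and changing variables proves (3.2). $\diamond$

By Proposition 2.3, $B(y,h)\subseteq B_\varrho(y,c_0\delta)$ when $\delta=Ch^{1/r}$. The two claims, with $A=O_0$, give item (1) for small $h$, even with $O_0$ in place of $K$. For the remaining values of $h$ it is enough to use $\operatorname{osc}(u;x,h)\le b$.

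For item (2), let $x\in K$ and $A=B_\varrho(x,c_0\delta/2)$. Then $A\subseteq B_\varrho(y,c_0\delta)$ for every $y\in A$. By Claim 1, the oscillation of $u$ on $A$ is at most the mean of $D_\delta$ over $A$. By (3.2) and the doubling property, this mean is at most $C\delta(1+\mathcal M(x))$, where

$$\mathcal M(x):=\sup_{0<s\le s_1}\frac{\nu(B_\varrho(x,s))}{|B_\varrho(x,s)|}$$

and $s_1$ is a small fixed radius. Hence $G\le C(1+b+\mathcal M)$ on $K$. Vitali's covering lemma and the doubling property give

$$|\{x\in K:\mathcal M(x)>\lambda\}|\le C\nu(K_1)/\lambda,$$

and item (2) follows.

For item (3), let $N_\varepsilon$ be the set of $x\in K$ such that $\operatorname{osc}(u;x,h)\ge\varepsilon$ for all $h$. If $\operatorname{dist}(y,N_\varepsilon)<h$, then $\operatorname{osc}(u;y,2h)\ge\varepsilon$. By item (1) on $O_0$, for small $h$ the $h$-neighborhood of $N_\varepsilon$ has measure at most $C(1+b)h^{1/r}/\varepsilon$. Thus $N_\varepsilon$ is covered by $O(h^{1/r-d})$ balls of radius $2h$, and its dimension is at most $d-1/r$. The discontinuity set in $K$ is the union of the sets $N_{1/n}$. □

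**Remark 3.4.** If $T$ is finite almost everywhere in $O$, then it is locally bounded in $O$, so the truncation is unnecessary for small $h$. Indeed, given $x\in O$ and a small $\delta$, choose $y\in B_\varrho(x,c_0\delta)$ with $T(\Phi_\delta^+(y))<+\infty$. Then $T\le T(\Phi^+_\delta(y))+\ell\delta$ on $B_\varrho(y,c_0\delta)$, which is a neighborhood of $x$.

The rank condition can be traded for a geometric condition on the target.

**Theorem 3.5** (Thick targets). *Let $K$ be compact, $b>0$, and assume $(S_1)$. There are $\alpha>0$, depending only on $d$, $\kappa$ and $Lb$, and $C>0$ such that*

$$\int_K\operatorname{osc}(T^b;x,h)\,dx\le Ch^\alpha\qquad\text{for all }h>0. \tag{3.4}$$

*In particular, $T$ is continuous almost everywhere. Under $(S_2)$ one can take $\alpha=1$.*

*Proof.* Put $\Lambda:=e^{Lb}$ and, for $0<t<b$,

$$E_t:=\{T<t\}=\bigcup_{a}\ \bigcup_{0\le t'<t}(\Gamma^a_{t'})^{-1}(S).$$

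Since

$$\int_K\operatorname{osc}(T^b;x,h)\,dx=\int_0^b|K\cap\partial_hE_t|\,dt,$$

it suffices to bound the last integrand uniformly in $t$.

Let $x\in E_t$, and choose one of the above flows $\Gamma$ with $\Gamma(x)\in S$. For $s\le s_0$, the set $S\cap B(\Gamma(x),s/\Lambda)$ contains a ball of radius $\kappa s/\Lambda$. Its preimage lies in $E_t\cap B(x,s)$ and contains a ball of radius $\kappa s/\Lambda^2$. So $E_t$ is thick with constant $\kappa/\Lambda^2$, and Lemma A.1 gives (3.4). Letting $h\to0$ for each $b$ gives almost everywhere continuity.

Under $(S_2)$, the variational equation shows that the maps $D\Gamma^a_{t'}$, $t'\le b$, are uniformly Lipschitz. Lemma A.2 then gives $|K\cap\partial_hE_t|\le Ch$. □

The proof shows that the constants depend on $S$ only through $\kappa,s_0$, or through $R$. It also shows that, for a given $h$, thickness is needed only at the scales $s\in[e^{-Lb}h,s_0]$.

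### 3.1. Regularity results

Let $\tau^b(\mu):=\int T^b\,d\mu$. It equals $\tau(\mu)$ whenever $T\le b$ on the support of $\mu$. We denote by $W_q$ the $q$-Wasserstein distance. The next corollary is a counterpart of the Lipschitz estimate in Corollary 3.13 of [16], with no controllability assumption.

**Corollary 3.6** (Continuity of the averaged time). *Assume $(H_r)$, $(S_1)$ or $(S_2)$, and let $\alpha$ be $1/r$, the exponent of Theorem 3.5, or $1$, respectively. Let $\mu$ be a probability measure supported in $K$, with density at most $M$. Then, for every probability measure $\mu'$ and every $1\le q<\infty$,*

$$|\tau^b(\mu)-\tau^b(\mu')|\le C(1+M)\,W_q(\mu,\mu')^{\frac{\alpha q}{\alpha+q}},\qquad |\tau^b(\mu)-\tau^b(\mu')|\le CM\,W_\infty(\mu,\mu')^\alpha .$$

*Proof.* Integrate $|T^b(x)-T^b(y)|$ against an optimal plan, separating the pairs with $|x-y|<h$ from the others. This gives the bound

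$$CMh^\alpha+b\,(W_q/h)^q.$$

Choose $h=W_q^{q/(\alpha+q)}$. For $q=\infty$, take $h=2W_\infty$, so that the second term is absent. □

**Corollary 3.7** (Stability with respect to the target).

1. *Assume $(H_r)$. If two targets satisfy $S'\subseteq S^h$ and $S\subseteq(S')^h$, then*
$$\int_K|T^b_S-T^b_{S'}|\,dx\le Ch^{1/r},$$
*with $C$ independent of the targets.*
2. *Let $S$ be the closure of its interior. If $S$ is thick, then $T_S=T_{\operatorname{int}S}$ almost everywhere. Under $(H_r)$, the equality holds in $K$ outside a set of dimension at most $d-1/r$.*

*Proof.* By (2.1),

$$T^b_S(x)-T^b_{S'}(x)\le\operatorname{osc}(T_S^b;x,C_bh),$$

and the same holds with $S$ and $S'$ exchanged. Theorem 3.3 gives item (1).

For item (2), we have $S\subseteq(\operatorname{int}S)^h$ for all $h$. So (2.1) yields

$$\liminf_{y\to x}T_{\operatorname{int}S}(y)\le T_S(x)\le T_{\operatorname{int}S}(x),$$

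where $y=x$ is allowed in the lower limit. Equality therefore holds at every continuity point of $T_{\operatorname{int}S}$. Now apply Theorem 3.5 or Theorem 3.3 to the target $\operatorname{int}S$, which is thick whenever $S$ is. □

**Corollary 3.8** (Bang-bang controls). *Let $U_0\subseteq U$ be compact, with $\operatorname{co}f(x,U_0)=F(x)$ for all $x$. Assume $(H_r)$ with $X_i=f(\cdot,a_i)$ and $a_i\in U_0$. For a closed target $S$, let $T^{pc}$ be the infimum of the times needed to reach $S$ with piecewise constant controls in $U_0$. Then $T^{pc}=T$ in $K$ outside a set of dimension at most $d-1/r$.*

*Proof.* The sets $\{T^{pc}<t\}$ are countable unions of closed sets, and the truncations of $T^{pc}$ are $X$-monotone. By the relaxation theorem, every admissible trajectory is a uniform limit of trajectories with piecewise constant controls in $U_0$. Lemma 2.2 then gives

$$\liminf_{y\to x}T^{pc}(y)\le T(x)\le T^{pc}(x).$$

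We conclude by Theorem 3.3(3). □

### 3.2. Sharpness

**Proposition 3.9** (Failure without the rank condition). *Let the fields $f(\cdot,a)$ be smooth. Suppose that on some open set they are not all zero and their Lie algebra has rank less than $d$ at every point. Then there are a compact target $S$, equal to the closure of its interior, and a set $P\subset\mathbb R^d\setminus S$ with $|P|>0$, such that at every point of $P$ the function $T_S$ is discontinuous and $T_S<T_{\operatorname{int}S}$.*

*Proof.* On a smaller open set, some field $X=f(\cdot,a)$ does not vanish and the rank is constant. By the Frobenius and flow box theorems, there are local coordinates $y\in(-\rho,\rho)^d$ in which $X=\partial_{y_1}$ and $y_d$ is constant along all admissible trajectories.

Let $t_0>0$ be a lower bound for the time needed to leave the chart from $[-\rho/2,\rho/2]^d$, and fix $0<s<\min\{t_0,\rho/2\}$. Let $Z\subset[0,s]$ be a Cantor set of positive measure. Let $Z'$ be the union of $Z$ and the closed middle thirds of its bounded gaps. Set

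$$S:=[0,s]^{d-1}\times Z',\qquad P:=(-s,0)\times(0,s)^{d-2}\times Z .$$

The set $S$ is compact and is the closure of its interior. Following $X$ shows that $T_S<s$ on $P$.

Since $Z$ does not meet the interior of $Z'$, we have $T_{\operatorname{int}S}\ge t_0$ on $P$. Finally, every point of $P$ is a limit of points with $y_d\notin Z'$, and at these points $T_S\ge t_0$. □

**Corollary 3.10** (Analytic systems). *Let the fields $f(\cdot,a)$ be real analytic and not all identically zero. The following are equivalent.*

1. *Their Lie algebra has rank $d$ at some point.*
2. *For every closed target, $T$ is continuous almost everywhere.*
3. *For every target $S$ that is the closure of its interior, $T_S=T_{\operatorname{int}S}$ almost everywhere in $\mathbb R^d\setminus S$.*

*Proof.* If (1) holds, some determinant of brackets is a nonzero analytic function. So the rank condition holds almost everywhere, and Theorem 3.3 and Corollary 3.7 give (2) and (3). If (1) fails, Proposition 3.9 contradicts both. □

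The exponent $1/r$ is optimal for each system near its regular points.

**Proposition 3.11** (Optimality of the exponent). *Let $F=\operatorname{co}\{X_1,\dots,X_p\}$ with smooth $X_i$, and let $\bar x$ and $r$ be as in the last part of Proposition 2.3. For every small closed ball $K$ centered at $\bar x$, there are a compact target and a sequence $h_j\to0$ such that*

$$\int_K\operatorname{osc}(T^1;x,h_j)\,dx\ge\frac{h_j^{1/r}}{|\log h_j|}.$$

*Proof.* Admissible trajectories have $\varrho$-speed at most $1$, so $T$ is at least the $\varrho$-distance from the target.

Choose disjoint open balls $B_j\subset K$ that shrink to $\bar x$, and small numbers $\delta_j>0$. In the concentric half of $B_j$, take a maximal set of points at mutual $\varrho$-distance at least $10\delta_j$. Let $S_j$ be the union of the closed $\varrho$-balls of radius $\delta_j$ around these points. By maximality and doubling, $|S_j|\ge c|B_j|$. The set

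$$S:=\{\bar x\}\cup\bigcup_jS_j$$

is compact.

Let $x\in S_j$. By Proposition 2.3 and continuity, some $y=e^{sY}x$ with $s\le C\delta_j^r$ satisfies $\varrho(x,y)=4\delta_j$. If $\delta_j$ is small enough, then $y$ is at $\varrho$-distance at least $2\delta_j$ from $S$. Thus $T(y)\ge2\delta_j$, while $T(x)=0$ and $|x-y|<h_j:=C'\delta_j^r$.

The integral in the statement is therefore at least $2c|B_j|\delta_j$. It remains to take $\delta_j$ so small that this exceeds $h_j^{1/r}/|\log h_j|$. □

## 4. Hamilton–Jacobi–Bellman equation

Let $S$ be a closed target and set

$$\Omega:=\mathbb R^d\setminus S,\qquad H(x,\xi):=\max_{w\in F(x)}\langle-w,\xi\rangle.$$

The Kružkov transform $1-e^{-T}$ is associated with the Dirichlet problem

$$v+H(x,Dv)=1\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega. \tag{4.1}$$

As usual, the boundary condition is understood in the viscosity sense, which is the one preserved by monotone approximations.

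**Definition 4.1** (Viscosity solutions). Let $v:\overline\Omega\to\mathbb R$ be bounded. Test functions $\phi$ belong to $C^1(\mathbb R^d)$, and local extrema are taken relative to $\overline\Omega$.

1. $v$ is a *subsolution* if it is u.s.c. and, at every local maximum point $x$ of $v-\phi$, either $v(x)+H(x,D\phi(x))\le1$, or $x\in\partial\Omega$ and $v(x)\le0$.
2. $v$ is a *supersolution* if it is l.s.c. and, at every local minimum point $x$ of $v-\phi$, either $v(x)+H(x,D\phi(x))\ge1$, or $x\in\partial\Omega$ and $v(x)\ge0$.
3. $v$ is a *solution* if its u.s.c. envelope is a subsolution and its l.s.c. envelope is a supersolution.

Both $1-e^{-T_S}$ and $1-e^{-T_{\operatorname{int}S}}$ are solutions, see [7] and Chapter V of [6].

**Theorem 4.2** (Almost everywhere comparison). *Let $S$ be the closure of its interior. Assume that the rank condition holds at almost every point of $\Omega$, or that $S$ is thick. Then there is a null set $\mathcal N\subset\Omega$, depending only on $F$ and $S$, such that*

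$$v_1\le1-e^{-T}\le v_2\qquad\text{in }\Omega\setminus\mathcal N$$

*for every subsolution $v_1$ and every supersolution $v_2$. In particular, every solution of (4.1) equals $1-e^{-T}$, and is continuous, at all points of $\Omega\setminus\mathcal N$.*

*If $(H_r)$ holds on every compact subset of $\Omega$ with the same $r$, then $\mathcal N$ has dimension at most $d-1/r$.*

*Proof.* Let

$$\mathcal N:=\{x\in\Omega:T_S(x)\ne T_{\operatorname{int}S}(x)\}.$$

Corollary 3.7, applied to countably many compact sets, gives the assertions on its size. The theorem then follows from the two claims below. They are essentially in [7], and we include a short proof.

We use a classical fact (Chaps. III and V of [6]). For a Lipschitz function $\psi:\mathbb R^d\to[0,1]$, the value function

$$z_\psi(x):=\inf_{a,\ t\ge0}\big\{1-e^{-t}+e^{-t}\psi(\Gamma^a_t(x))\big\}$$

is a continuous viscosity solution of

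$$\max\{z+H(x,Dz)-1,\ z-\psi\}=0\quad\text{in }\mathbb R^d. \tag{4.2}$$

Comparison between bounded u.s.c. subsolutions and bounded l.s.c. supersolutions holds for (4.2). It also holds for $z+H(x,Dz)=1$ in $\mathbb R^d$.

**Claim 1.** $v_1\le1-e^{-T_{\operatorname{int}S}}$ in $\Omega$.

*Proof of Claim 1.* Set $z_1:=\max\{v_1,0\}$ on $\overline\Omega$ and $z_1:=0$ on $\operatorname{int}S$. This function is an u.s.c. subsolution of $z+H(x,Dz)=1$ in $\mathbb R^d$. Indeed, where $z_1>0$ this follows from Definition 4.1. Where $z_1=0$, a test function touching from above has a local minimum, hence zero gradient. By comparison, $z_1\le1$.

For small $h$ take

$$\psi:=\min\{1,\operatorname{dist}(\cdot,S^{-h})/h\}.$$

It equals $1$ outside $\operatorname{int}S$, so $z_1\le\psi$ and $z_1$ is a subsolution of (4.2). Hence

$$z_1\le z_\psi\le1-e^{-T_{S^{-h}}}.$$

As $h\to0$, the functions $T_{S^{-h}}$ decrease to $T_{\operatorname{int}S}$. $\diamond$

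**Claim 2.** $v_2\ge1-e^{-T_S}$ in $\Omega$.

*Proof of Claim 2.* Define $z_2$ to be $v_2$ in $\Omega$, $\min\{v_2,0\}$ on $\partial\Omega$, and $0$ on $\operatorname{int}S$. Take

$$\psi:=\min\{1,\operatorname{dist}(\cdot,S)/h\}.$$

The function $z_2$ is an l.s.c. supersolution of (4.2). Indeed, at a point of $S$ either $z_2=0=\psi$, or the point lies on $\partial\Omega$ and $v_2<0$ there. In the second case, as in $\Omega$, Definition 4.1 gives the differential inequality. Hence

$$z_2\ge z_\psi\ge1-e^{-T_{S^h}}.$$

By (2.1) and the lower semicontinuity of $T_S$, the functions $T_{S^h}$ increase to $T_S$ as $h\to0$. $\diamond$ □

**Remark 4.3.** By the method of half-relaxed limits [8, 9], under the assumptions of Theorem 4.2 every monotone, stable and consistent approximation of (4.1) converges at all points of $\Omega\setminus\mathcal N$. For nontrivial analytic systems, Corollary 3.10 shows that the rank condition is necessary and sufficient for almost everywhere uniqueness with all targets that are the closure of their interior.

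### 4.1. Approximation results

Fix a horizon $b$ and a closed set $\hat S$, the *numerical target*. We consider two approximations $V$ of $T^b$, each with a natural length scale $\sigma$.

*Vanishing viscosity.* Let $Y$ solve

$$dY=f(Y,a)\,dt+\sqrt{2\varepsilon}\,dW,\qquad Y(0)=x,$$

and let $\theta$ be its first hitting time of $\hat S$. Define $V(x):=\inf\mathbb E[\min\{\theta,b\}]$, where the infimum is over progressively measurable controls. This is the value function associated, at time $b$, with $\partial_tV+H(x,DV)-\varepsilon\Delta V=1$ and zero initial and boundary data. Set $\sigma:=\sqrt\varepsilon$.

*Semi-Lagrangian scheme.* Let $\Delta t=b/n$, and let $I$ denote multilinear interpolation on the grid $\Delta x\,\mathbb Z^d$. Put $V_0:=0$ and, at the nodes $z$,

$$V_{j+1}(z):=\begin{cases}0,&z\in\hat S,\\ \Delta t+\min_{w\in F(z)}I[V_j](z+\Delta t\,w),&z\notin\hat S.\end{cases}$$

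Let $V(x)$ be the value of $V_n$ at a node nearest to $x$. Set $\sigma:=\Delta t+\Delta x/\sqrt{\Delta t}$.

**Theorem 4.4** (Error estimates). *Let $S$ be a closed target, $K$ compact and $b>0$. There are constants $A,C$, independent of the approximation parameters, such that the following hold for both approximations, with $\sigma\le1/2$ and*

$$\eta:=A\sigma\sqrt{|\log\sigma|}.$$

1. *If $\hat S=S^\eta$, then*
$$|V(x)-T^b(x)|\le\operatorname{osc}(T^b;x,C\eta)+b\sigma\qquad\text{for all }x\in K.$$
*Consequently,*
$$\|V-T^b\|_{L^1(K)}\le C\eta^\alpha, \tag{4.3}$$
*with $\alpha=1/r$ under $(H_r)$, with some $\alpha>0$ under $(S_1)$, and with $\alpha=1$ under $(S_2)$. Under $(H_r)$ we also have $|V(x)-T^b(x)|=O(\eta^{1/r})$ for almost every $x\in K$.*
2. *If $S$ is thick, then (4.3) also holds for $\hat S=S$, with $\alpha$ as described in item (1).*

*Proof.* We use the Markov chain interpretation of the scheme [23]. Given $Z_j$ and a control $w_j\in F(Z_j)$, let $Z_{j+1}$ be a vertex of the cell containing $Z_j+\Delta t\,w_j$, drawn with the interpolation weights. Then

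$$Z_j=Z_0+\Delta t\sum_{i<j}w_i+M_j,$$

where $M$ is a martingale whose coordinate increments are at most $\Delta x$ in absolute value. Set $Y(t):=Z_{\lfloor t/\Delta t\rfloor}$. By dynamic programming, $V(x)$ is again the infimum of $\mathbb E[\min\{\theta,b\}]$. For the diffusion, set $M:=\sqrt{2\varepsilon}\,W$.

The maximal Azuma–Hoeffding inequality and its Brownian analogue give, for every control,

$$\mathbb P\Big(\sup_{[0,b]}|M|>s\Big)\le2d\exp\Big(-\frac{s^2}{4db\sigma^2}\Big).$$

Choose $A_0$ large and put $\eta_0:=A_0\sigma\sqrt{|\log\sigma|}$. Then $\eta_0\ge\sigma$, and the event $\mathcal E:=\{\sup|M|\le\eta_0\}$ has probability at least $1-\sigma$. On $\mathcal E$, Gronwall's inequality keeps $Y$ in a fixed bounded set, and

$$Y(t)=x+\int_0^tf(Y,a)\,ds+E(t),\qquad|E(t)|\le C\eta_0. \tag{4.4}$$

**Claim.** If $A$ is large enough, then for every closed $\hat S$ and every $x\in K$

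$$\inf_{B(x,C\eta)}T^b_{\hat S}-b\sigma\le V(x)\le T^b_{\hat S^{-\eta}}(x)+b\sigma. \tag{4.5}$$

*Proof of the Claim.* By (4.4) and Lemma 2.2, on $\mathcal E$ we have

$$\min\{\theta,b\}\ge\inf_{B(x,C\eta)}T^b_{\hat S}$$

for every control. Taking expectations gives the lower bound.

For the upper bound, let $\gamma$ be an admissible trajectory from $x$. We show that some control achieves $|Y-\gamma|\le C\eta_0$ on $[0,b]$ on the event $\mathcal E$. For the diffusion, use the open-loop control of $\gamma$ and Gronwall's inequality. For the chain, let $w_j$ be the point of $F(Z_j)$ nearest to

$$\bar w_j:=\frac{\gamma((j+1)\Delta t)-\gamma(j\Delta t)}{\Delta t}.$$

Since $F$ is Lipschitz with convex values,

$$|w_j-\bar w_j|\le L|Z_j-\gamma(j\Delta t)|+C\Delta t,$$

and the discrete Gronwall inequality applies.

Take $A$ so large that $\eta>C\eta_0$. If $\gamma(t)\in\hat S^{-\eta}$ for some $t<b$, then $\theta\le t$ on $\mathcal E$. This gives the upper bound. $\diamond$

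Suppose first that $\hat S=S^\eta$. Then $S\subseteq\hat S^{-\eta}$, so (4.5) and (2.1) give

$$\inf_{B(x,C\eta)}T^b-b\sigma\le V(x)\le T^b(x)+b\sigma.$$

Item (1) now follows from Theorems 3.3 and 3.5.

Suppose next that $\hat S=S$ is thick. We may assume that $\eta$ is small. Let $S'$ be a closed target such that

$$S'\subseteq S^{-\eta}\qquad\text{and}\qquad S\subseteq(S')^{C\eta}.$$

By (4.5) and (2.1), both $V(x)$ and $T_S^b(x)$ lie between $\inf_{B(x,C\eta)}T^b_{S'}-b\sigma$ and $T^b_{S'}(x)+b\sigma$. Hence

$$|V(x)-T^b_S(x)|\le\operatorname{osc}(T^b_{S'};x,C\eta)+2b\sigma.$$

It remains to choose $S'$ so that the oscillation estimates hold uniformly in $\eta$.

Thickness gives $S\subseteq(S^{-\eta})^{\eta/\kappa}$, so $S'=S^{-\eta}$ is allowed. This settles the case $(H_r)$, because Theorem 3.3 is uniform in the target.

Under $(S_1)$ alone, the same set is thick with constant $\kappa/2$ at the scales $[2\eta/\kappa,s_0]$. After enlarging $C$, the observation following Theorem 3.5 applies.

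Under $(S_2)$, take $S':=(S^{-R})^{R-\eta}$. It has the two required properties and is a union of closed balls of radius $R/2$. □

**Remark 4.5.** Under $(S_2)$, the vanishing viscosity rate is $\sqrt{\varepsilon|\log\varepsilon|}$, which is optimal up to the logarithm. To see this, take $d=2$, $F\equiv\{(1,0)\}$, $\hat S=S=\overline{B(0,1)}$ and $b=4$. For $x\in(-3,-2)\times(1,1+\sqrt\varepsilon)$ we have $T^b(x)=4$. For small $\varepsilon$, the diffusion lies in $S$ at time $t=-x_1$ whenever $|W^1_t|\le1$ and $-3\le W_t^2\le-2$. Hence $V\le4-c$ on a set of measure $\sqrt\varepsilon$. We do not know whether the logarithm can always be removed.

## A. Technical results

The first two lemmas are standard in geometric measure theory.

**Lemma A.1** (Boundaries of thick sets). *If $E\subseteq\mathbb R^d$ is thick with constant $\kappa$ at all scales in $[h,s_0]$, then*

$$|K\cap\partial_hE|\le Ch^\alpha,$$

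*where $\alpha=\alpha(d,\kappa)>0$ and $C=C(d,\kappa,s_0,K)$.*

*Proof.* We may assume that $h$ is small. Fix an integer $M\ge8\sqrt d/\kappa$. Divide a closed cube $Q$ of side $s\in[4h,s_0]$ into $M^d$ equal closed subcubes. We claim that one of them misses $\partial E$.

Suppose that a subcube containing the center of $Q$ meets $\partial E$. Then some $x\in E$ lies within $s/4$ of that center. By thickness, $E\cap B(x,s/4)\subseteq Q$ contains an open ball of radius $\kappa s/4$. This ball contains a whole subcube, which proves the claim.

Cover $K^1$ by finitely many cubes of side $s_0$. Subdivide $n$ times, where $n$ is the first integer with $s_0M^{-n}<4h$. At most $C(M^d-1)^n$ of the final cubes meet $\partial E$, and every point of $K\cap\partial_hE$ is within distance $h$ of one of them. Hence

$$|K\cap\partial_hE|\le C(1-M^{-d})^n\le Ch^\alpha,\qquad\text{where }M^{-\alpha}=1-M^{-d}.\qquad\square$$

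**Lemma A.2** (Unions of balls).

1. *Let $\Gamma$ be a diffeomorphism of $\mathbb R^d$ such that $\Gamma$, $\Gamma^{-1}$ and $D\Gamma$ are $\Lambda$-Lipschitz. The preimage of a closed ball of radius $R$ is a union of closed balls of radius $R'=R'(R,\Lambda)>0$.*
2. *If $E$ is a union of closed balls of radius $R'$, then $|K\cap\partial_hE|\le C(K,R')\,h$.*

*Proof.* (1) Let $g(y):=|\Gamma(y)-z|^2-R^2$, and let $g(x)\le0$. For a large constant $A=A(R,\Lambda)\ge1$ and for $|y-x|\le1$,

$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+A|y-x|^2.$$

The right-hand side is nonpositive on a closed ball containing $x$, whose squared radius is

$$\frac{|\nabla g(x)|^2}{4A^2}+\frac{|g(x)|}{A}.$$

For large $A$ this ball has diameter at most $1$, so it lies in $\{g\le0\}$. Since $|\nabla g(x)|\ge2|\Gamma(x)-z|/\Lambda$, its radius is at least $R':=R/(\Lambda A)$.

(2) We may assume $h\le\min\{1,R'/2\}$. Let $Z$ be the set of centers within distance $R'+1$ of $K$, and put $Z(s):=\{\operatorname{dist}(\cdot,Z)<s\}$. Then

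$$K\cap\partial_hE\subseteq Z(R'+h)\setminus Z(R'-h).$$

We use Kneser's inequality $|Z(\lambda s)|\le\lambda^d|Z(s)|$, valid for $\lambda\ge1$ [21]. For finite $Z$ it follows by contracting each Voronoi cell towards its center, and the general case follows by exhaustion. Thus

$$|K\cap\partial_hE|\le\Big[\Big(\frac{R'+h}{R'-h}\Big)^d-1\Big]\,|Z(R')|\le Ch.\qquad\square$$

*Proof of Proposition 3.2.* We treat the sign $+$. The indices and the times $\bar t_j$ will depend only on $p$ and $r$. The sign $-$ then follows by replacing each $X_i$ with $-X_i$, which leaves $\varrho$ unchanged.

*Step 1: Taylor expansion.* Let $\mathbb A$ be the free unital associative algebra on $e_1,\dots,e_p$, modulo the words of length greater than $r$. Let $\mathfrak g\subset\mathbb A$ be the Lie algebra generated by the $e_i$, and let $\mathbb G:=\exp\mathfrak g$ be the corresponding nilpotent Lie group.

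For an integrable control $\omega$ with values in $\mathbb R^p$, let $\Sigma(\omega)\in\mathbb G$ be the final value of the solution of

$$\dot\Sigma=\Sigma\sum_i\omega_ie_i,\qquad\Sigma(0)=1.$$

Concatenation of controls corresponds to multiplication in $\mathbb G$.

Fix $x\in K_1$. Define a linear map $\Theta_\delta:\mathbb A\to\mathbb R^d$ by

$$\Theta_\delta(1):=x,\qquad\Theta_\delta(e_{j_1}\cdots e_{j_k}):=\delta^k\,(X_{j_1}\cdots X_{j_k}\operatorname{id})(x)\quad\text{for }k\le r,$$

where the fields act as differential operators. Let $\gamma$ solve $\dot\gamma=\delta\sum_i\omega_iX_i(\gamma)$ with $\gamma(0)=x$. Applying the fundamental theorem of calculus $r+1$ times shows that the endpoint of $\gamma$ is

$$\Theta_\delta(\Sigma(\omega))+O(\delta^{r+1}). \tag{A.1}$$

Here and below, the remainders are uniform for $x\in K_1$ and for $\omega$ bounded in $L^1$.

*Step 2: a word with positive times.* Apply Proposition 2.4 to the left-invariant fields $e_i$ on $\mathbb G$. We obtain indices $i_1,\dots,i_N$ such that

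$$\Pi(t):=\exp(t_1e_{i_1})\cdots\exp(t_Ne_{i_N})$$

is a local diffeomorphism at some $\bar t\in(0,+\infty)^N$. Put $\bar g:=\Pi(\bar t)$. On a neighborhood $\mathcal V$ of $\bar g$ in $\mathbb G$, the map $\Pi$ has a continuous inverse $\vartheta$ with values in $\prod_j(0,2\bar t_j)$.

*Step 3: approximate steering.* Let $\varrho(x,y)<c_0\delta$ with $\delta\le1$. Then $y$ is reached from $x$ by a control $\delta\omega$ with $\sum_i\|\omega_i\|_{L^1}<c_0$. Append the word defining $\Phi^+_\delta$. By (A.1),

$$\Phi^+_\delta(y)=\Theta_\delta(\Sigma(\omega)\bar g)+O(\delta^{r+1}). \tag{A.2}$$

Choose brackets $Y_1,\dots,Y_d$, of lengths $\ell_k\le r$, such that the matrix $J$ with columns $Y_k(x)$ has the largest possible $|\det J|$. By $(H_r)$ and compactness, $J^{-1}$ is bounded uniformly in $x\in K_1$. Let $\mathsf y_k\in\mathfrak g$ be the corresponding brackets of the $e_i$, so that $\Theta_\delta(\mathsf y_k)=\delta^{\ell_k}Y_k(x)$.

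For $z\in\mathbb R^d$ with $|z|\le c_0$, define

$$g(z):=\Sigma(\omega)\,\bar g\,\exp\Big(\sum_{k=1}^dz_k\,\delta^{r-\ell_k}\,\mathsf y_k\Big).$$

We fix $c_0$, independently of $x$, $y$ and $\delta$, so small that $g(z)\in\mathcal V$.

Expand this product and apply $\Theta_\delta$. Each factor $z_k\delta^{r-\ell_k}\mathsf y_k$ contributes a power $\delta^r$. Multiplying it by any further term of positive degree either gives zero in $\mathbb A$ or adds at least one power of $\delta$. Therefore

$$\Theta_\delta(g(z))=\Theta_\delta(\Sigma(\omega)\bar g)+\delta^rJz+O(\delta^{r+1}). \tag{A.3}$$

Let $t:=\vartheta(g(z))$ and set

$$Q(z):=e^{\delta t_NX_{i_N}}\circ\dots\circ e^{\delta t_1X_{i_1}}(x).$$

The map $Q$ is continuous. By (A.1), (A.2) and (A.3),

$$Q(z)=\Phi_\delta^+(y)+\delta^rJz+O(\delta^{r+1}).$$

*Step 4: exact steering.* The continuous map

$$z\mapsto z-\delta^{-r}J^{-1}\big(Q(z)-\Phi_\delta^+(y)\big)$$

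is $O(\delta)$ on the ball $\{|z|\le c_0\}$. It therefore sends this ball into itself for $\delta\le\delta_0$, with $\delta_0$ independent of $x$ and $y$. By Brouwer's theorem it has a fixed point $z$, and there $Q(z)=\Phi^+_\delta(y)$. The times $t=\vartheta(g(z))$ are the required ones. □
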